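# Pattern Formation in Batch-Normalized Networks: Outliers Coexist up to a √n Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

What does a very deep random network with batch normalization remember about its input batch? Existing theory suggests two answers. Mean-field analysis assumes that the Gram matrix of the batch converges to one permutation-symmetric state, so that nothing is remembered. A model that omits the rescaling step predicts that a single sample separates from the rest. The complete layer, with recentering, rescaling and a ReLU, has remained open. Using a matrix-valued dispersion relation, we prove that neither answer is complete. For ReLU and every leaky ReLU, the infinite-width layer map on $n$ samples has a branch of fixed points in which an arbitrary set of $k$ samples carries almost all of the variance. These states are attracting for $1\ll k\le(1-\eta)\zeta\sqrt n$ and unstable for $(1+\eta)\zeta\sqrt n\le k\ll n$, with an explicit constant $\zeta$. The map therefore has at least $n^{(\zeta/2-o(1))\sqrt n}$ attractors. We show that a small excess in the input norms selects among them. At large finite width they persist for exponentially many layers, while the symmetric state is occupied for an exponentially small fraction of the layers, whatever the input.

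## 1 Introduction

Batch normalization (BN) [1] couples the samples of a batch at every layer. At initialization, depth therefore defines a dynamical system on the Gram matrix of the batch. Its attractors describe which properties of the input survive in deep layers. How many attractors are there, and what do they look like?

Two lines of work address this question. Yang et al. [2] identify a permutation-symmetric fixed point. They prove global convergence to it for linear activations, observe convergence in simulations for ReLU and leaky ReLU, and adopt it as their Assumption 1. Nachum et al. [3] remove the rescaling step and find that one sample escapes while the others cluster. They list the combination of nonlinearity, recentering and rescaling as the case covered neither by their analysis nor by the work they build on.

We treat this case with the method that Turan, Abel and Ovsjanikov [4] applied to Transformers. Symmetry splits the Jacobian of a layer into small gain matrices, one for each type of mode. Nonlinear terms then decide the fate of neutral modes, and the balance between self-saturation and mutual suppression decides whether patterns coexist. For a group of $k$ large samples under BN, rescaling supplies a saturation of order $1/k$ and recentering a suppression of order $k/n$. The two balance at $k\asymp\sqrt n$.

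We make three contributions. (1) We derive the exact dispersion relation of the full layer around two-group patterns, construct fixed points with $k$ outliers, and locate their stability threshold (Sec. 4). (2) We prove that these states are reached from nearly orthonormal batches (Sec. 5). (3) We show that they persist at finite width, and that the symmetric state does not describe the deep limit of a wide finite network (Sec. 6).

## 2 Related Work

**Mean-field theory of BN.** Yang et al. [2] compute the spectrum at the symmetric ("BSB1") fixed point and show that it is locally attracting for ReLU. They discuss symmetry-broken ("BSB2") fixed points for rapidly growing activations. We use their Laplace representation of the layer, and our mode decomposition extends theirs to two groups. To our knowledge, no attracting fixed point with several outliers has been established for ReLU.

**Finite width.** Daneshmand et al. [5] prove that rescaling orthogonalizes the batch in linear networks. Joudaki et al. [6] conjecture geometric ergodicity for nonlinear networks, and under that assumption derive concentration around the symmetric state at all large depths. Section 6 shows that, for ReLU and large batches, the mixing rate is exponentially small in the width and this concentration fails.

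**Outliers and pattern formation.** Labatie [7] reports that activations in deep batch-normalized networks become heavy-tailed. Nachum et al. [3] prove single-outlier formation in a simplified model and a stability result for Gaussian layers, both without rescaling. Turan et al. [4] bring dispersion relations and amplitude equations [8] to Transformers, and observe that the even part of an activation destabilizes clusters. They do not consider BN.

## 3 Setup: A Batch Propagating through a Random Network

**The layer.** Let

$$\phi(t)=\sqrt{1-\gamma}\,t+\sqrt\gamma\,|t|,\qquad 0<\gamma\le\tfrac12,\qquad \kappa:=2\gamma/\pi .$$

Up to scale, $\gamma=\frac12$ is ReLU, and the other values give the leaky ReLUs with slope in $(0,1)$. Constants $c,C>0$ and those in $O(\cdot)$ depend only on $\gamma$, and on $\eta$ where it appears.

Let $G=I-\mathbf 1\mathbf 1^\top/n$. A neuron with pre-activations $h\in\mathbb R^n$ outputs $\phi(\sqrt n\,Gh/\|Gh\|)$. With i.i.d. centered Gaussian weights and width $N$, the centered Gram matrices form the Markov chain

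$$\Sigma_{\ell+1}=\frac1N\sum_{j=1}^N y(h_j)y(h_j)^\top,\qquad y(h)=G\,\phi\!\left(\frac{\sqrt n\,h}{\|h\|}\right),\qquad h_j\overset{\text{iid}}\sim\mathcal N(0,\Sigma_\ell). \tag{1}$$

Its states are the nonzero matrices $\Sigma\succeq0$ with $\Sigma\mathbf 1=0$. Indeed $y(h)\ne0$, because $h$ has entries of both signs. At infinite width the chain becomes the continuous, scale-invariant map

$$T(\Sigma)=\mathbb E\,y(h)y(h)^\top,\qquad h\sim\mathcal N(0,\Sigma).$$

This is the map of [2], written for the centered matrix. Its symmetric fixed point is a multiple of $G$. We call a fixed point *attracting* if it is asymptotically stable against all perturbations in the state space.

**The kernel.** For $h\sim\mathcal N(0,\Sigma)$ put $K(\Sigma)=\mathbb E\,\phi(h)\phi(h)^\top$. By the arc-cosine formula [9], $K_{ij}=\sqrt{\Sigma_{ii}\Sigma_{jj}}\,g(\rho_{ij})$, where $\rho_{ij}$ is the correlation and

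$$g(\rho)=(1-\gamma)\rho+\kappa\big(\sqrt{1-\rho^2}+\rho\arcsin\rho\big).$$

We also write $f(\rho)=\kappa\sqrt{1-\rho^2}$ and $\psi(\rho)=f(\rho)+\kappa\arcsin\rho$.

## 4 The Batch Normalization Matrix Dispersion Relation

### 4.1 Two-group patterns and their modes

Split the batch into a set $A$ of $n_A=k\ge3$ samples and a set $B$ of $n_B=n-k\ge3$ samples. We write $X$ for either group and $Y$ for the other one. Put

$$p=k/n,\quad q=1-p,\quad \omega_A=q,\quad \omega_B=p,\quad \varepsilon_X=1/n_X,\quad \nu_X=\omega_X\varepsilon_X,\quad \varepsilon=1/k .$$

Let $P_X$ be the orthogonal projector onto the space $W_X$ of zero-sum vectors supported on $X$, and let $\chi=\mathbf 1_A-\mathbf 1_B$. Let $S$ and $\Lambda$ be diagonal, with entries $\omega_X$ and $\nu_X$ on $X$. Then $\operatorname{tr}\Lambda=1$ and $S^2=npq\,\Lambda$.

The two groups will have very different norms, so we use the coordinates $\tilde\Sigma=pq\,S^{-1}\Sigma S^{-1}$. Since $\phi$ is positively homogeneous, $T$ becomes

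$$\tilde T(\tilde\Sigma)=\mathbb E\,\frac{\tilde G\phi(h)\phi(h)^\top\tilde G^\top}{h^\top\Lambda h},\qquad h\sim\mathcal N(0,\tilde\Sigma),\qquad \tilde G=S^{-1}GS=P_A+P_B+\chi\chi^\top\Lambda . \tag{2}$$

States are now supported on $\mathcal H=\mathbb R\chi\oplus W_A\oplus W_B$. A *pattern* is a state that is invariant under permutations within each group:

$$\tilde\Sigma=a\,\chi\chi^\top+s_AP_A+s_BP_B .$$

For a pattern and $u\ge0$, define

$$t_0=\frac1{1+ua},\qquad t_X=\frac1{1+u\nu_Xs_X},\qquad a_u=t_0a,\qquad s_{X,u}=t_Xs_X,$$

$$v_X=a_u+(1-\varepsilon_X)s_{X,u},\qquad \rho_X=1-\frac{s_{X,u}}{v_X},\qquad r=-\frac{a_u}{\sqrt{v_Av_B}},$$

$$\mathcal I[F]=\int_0^\infty F(u)\,w(u)\,du,\qquad w=\tfrac12\,t_0^{1/2}\,t_A^{(n_A-1)/2}\,t_B^{(n_B-1)/2}.$$

For $y\in W_X$ let $L_y=P_X\operatorname{diag}(y)P_X$ and $U_y=\pm(\chi y^\top+y\chi^\top)$, with the sign that $\chi$ has on $X$. The mode $L_y$ changes the individual variances in $X$. The mode $U_y$ changes the alignment of each sample with the shared direction.

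**Theorem 4.1 (Dispersion relation).** *Let $a,s_A,s_B>0$. The image of the pattern under $\tilde T$ is the pattern*

$$s_X^+=\mathcal I\big[v_X(1-g(\rho_X))\big],\qquad a^+=\mathcal I\Big[\sum_X\omega_X^2v_X\big(\varepsilon_X+(1-\varepsilon_X)g(\rho_X)\big)-2pq\sqrt{v_Av_B}\,g(r)\Big]. \tag{3}$$

*The symmetric matrices supported on $\mathcal H$ are the direct sum of the following sectors, each invariant under the Jacobian of $\tilde T$.*

1. *Patterns. The gain is the $3\times3$ Jacobian $J_0$ of (3).*
2. *Matrices $M=P_XMP_X$ with zero diagonal. The gain is $\mathcal I[t_X^2g'(\rho_X)]$.*
3. *Matrices $P_AMP_B+P_BM^\top P_A$. The gain is $\mathcal I[t_At_Bg'(r)]$.*
4. *The span of the modes $\sigma L_y+\tau U_y$ with $y\in W_X$. The pair $(\sigma,\tau)$ is multiplied by*
$$J_X=\mathcal I\big[D_X\operatorname{diag}(t_X^2,\;t_Xt_0)\big],\qquad D_X\binom\sigma\tau=\binom{d-2o}{\omega_Xo-\omega_Yo'+\nu_X(d-2o)}, \tag{4}$$
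*where*
$$d=(1-2\varepsilon_X)\sigma+2\tau,\qquad o=g'(\rho_X)(\tau-\varepsilon_X\sigma)+\tfrac12f(\rho_X)d,\qquad o'=-g'(r)\tau+\tfrac12f(r)\sqrt{v_Y/v_X}\;d .$$

A stability problem in $n(n-1)/2$ dimensions is thus reduced to one $3\times3$ matrix, two $2\times2$ matrices and three scalars. The proof is in App. A.

### 4.2 The full layer sustains many outliers

**Proposition 4.2 (Outlier states).** *There are $k_0$ and $a_\star\in(0,1)$ such that, for every set $A$ of size $k_0\le k\le n/k_0$, the map $T$ has a fixed point $\Sigma^A$ given by a pattern*

$$(a,s_A,s_B)=(a_\star,s_\star,s_\star)+O(1/k+k/n),\qquad s_\star=1-a_\star .$$

In the original coordinates, samples in $A$ have squared norm about $n/k$, and the others have squared norm about $k/n$. The outliers therefore carry a fraction $1-O(k/n)$ of the variance. Correlations are close to $a_\star$ inside each group and close to $-a_\star$ between the groups.

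### 4.3 Competition: rescaling against recentering

Evaluate the following integrals at $\varepsilon_A=\varepsilon_B=p=0$ and at the pattern $(a_\star,s_\star,s_\star)$. There $w=\frac12(1+ua_\star)^{-1/2}e^{-us_\star/2}$, and $f,\psi$ are taken at $\rho=a_u/(a_u+s_\star)$:

$$e_1=\frac{\mathcal I[(\gamma-\psi)a_u]}{s_\star},\qquad e_2=\frac{s_\star\,\mathcal I[f]}{a_\star},$$

$$\Gamma_1=\mathcal I\big[u\big((1-f)s_\star+2(\gamma-\psi)a_u\big)\big],\qquad \Gamma_2=\frac{s_\star}{a_\star}\,\mathcal I\big[u\big(fs_\star+2(1-\gamma+\psi)a_u\big)\big].$$

All four are positive. Set

$$c_{\rm rc}=\frac{2e_1\,\mathcal I[fs_\star+\psi a_u]}{a_\star(e_1+e_2)},\qquad c_{\rm rs}=\frac{e_2\Gamma_1+e_1\Gamma_2}{e_1+e_2},\qquad \zeta=\sqrt{c_{\rm rs}/c_{\rm rc}} .$$

**Theorem 4.3 (Coexistence threshold).** *At $\Sigma^A$, the matrix $J_A$ has a real eigenvalue*

$$\lambda=1+c_{\rm rc}\,\frac kn-\frac{c_{\rm rs}}k+O\Big(\big(\tfrac1k+\tfrac kn\big)^2\Big). \tag{5}$$

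*All other eigenvalues of the gains in Theorem 4.1 have modulus at most $1-c$. Hence, for each $\eta\in(0,1)$, there is $k_1\ge k_0$ such that for $k_1\le k\le n/k_1$:*

- *$\Sigma^A$ is attracting if $k\le(1-\eta)\zeta\sqrt n$;*
- *$\Sigma^A$ is unstable if $k\ge(1+\eta)\zeta\sqrt n$.*

*In particular, $T$ has at least $n^{(\zeta/2-o(1))\sqrt n}$ attracting fixed points as $n\to\infty$.*

The two corrections in (5) come from the two parts of BN. An outlier that grows raises the standard deviation by which it is divided, which pulls it back at rate $1/k$. Recentering subtracts the same vector from every outlier, which costs the smaller ones proportionally more and drives them apart at rate $k/n$. The proofs are in App. B.

For ReLU, a rough numerical evaluation, not used in any proof, gives $a_\star\approx0.52$ and $\zeta\approx3$. At $p=0$ the outliers evolve as a batch without recentering. The first value is thus consistent with the angle of about $60^\circ$ measured for such networks in [3].

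## 5 Past Linear Order: Which Pattern Is Selected

The states $\Sigma^A$ are far from an orthonormal batch, so local stability does not show that such a batch can reach them. Let $v$ be the variance of a sample of $A$, measured in units of the variance in $B$. In the limit $k/n\to0$, (3) gives the amplitude equation

$$v^+-v=\frac{\kappa}{1-\kappa}\big(\sqrt v-1\big)^2 . \tag{6}$$

The linear gain at $v=1$ is exactly one. The even part of $\phi$ adds a quadratic term, which amplifies any excess. Following this growth up to $v\asymp(n/k)^2$ gives the next result, proved in App. C.

**Theorem 5.1 (Selection, simplified).** *For each $\delta>0$ there is $p_1>0$ with the following property. Let $k_0\le|A|\le p_1n$. Let the inputs be orthogonal, with squared norm $1+\delta$ on $A$ and $1$ elsewhere. Then $T^\ell(\Sigma_0)\to\Sigma^A$. If $\Sigma^A$ is attracting, the same holds for all inputs in a neighborhood of this batch.*

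At infinite depth, the network can therefore still identify which of its inputs were slightly larger, for sets of size up to order $\sqrt n$.

## 6 Patterns at Finite Width

At finite width, the noise in (1) can move the chain between attractors. Let

$$\mathcal B=\{\Sigma:\ \|t\Sigma-G\|_F\le n^{-3/2}\text{ for some }t>0\}.$$

This neighborhood of the symmetric state does not depend on $N$.

**Theorem 6.1 (Persistence and metastability).**

*(i) Let $k_1\le k=|A|\le\min\{(1-\eta)\zeta\sqrt n,\ n/k_1\}$. There is a neighborhood $\mathcal T_A$ of $\Sigma^A$, contained in its basin under $T$, such that for all $N$, all $L$ and all $\Sigma_0\in\mathcal T_A$,*

$$\mathbb P\big(\Sigma_\ell\notin\mathcal T_A\text{ for some }\ell\le L\big)\le2n^2L\,e^{-cN/(kn^2)} .$$

*(ii) For $n\ge n_0$, $N\ge N_0(n)$ and every input $\Sigma_0$,*

$$\limsup_{L\to\infty}\frac1L\sum_{\ell<L}\mathbb P(\Sigma_\ell\in\mathcal B)\le e^{-cN/n^2}.$$

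The sets $\mathcal T_A$ are disjoint. With $k$ fixed, (i) shows that chains started in two of them remain at total variation distance at least $\frac12$ for $e^{cN/n^2}/(8n^2)$ layers. A mixing bound $(1-\alpha)^\ell$, as assumed in [6], can therefore hold only with $\alpha\le Cn^2e^{-cN/n^2}$.

By (ii), if depth is sent to infinity before width, the neighborhood $\mathcal B$ receives no mass, even though the symmetric state is locally attracting for ReLU. The proof is in App. D.

## 7 Conclusion

The complete BN layer with a ReLU has a superpolynomial number of attractors. Rescaling lets outliers coexist, recentering makes them compete, and the dispersion relation places the transition at $\zeta\sqrt n$ outliers. The threshold is sharp along the branch constructed here. We do not classify all attractors, and the constants $k_0,k_1,n_0$ are not explicit. Which attractor dominates the deep limit at finite width remains open.

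## A Proofs for the dispersion relation

Throughout, $|M|$ denotes the largest absolute entry of a matrix $M$.

### A.1 Kernel identities

Differentiation gives $g=f+\rho g'$, $f+g'=1-\gamma+\psi$ and $0\le g'\le1$. The function $\psi$ increases strictly from $-\gamma$ to $\gamma$ on $[-1,1]$. We have $K_{ii}=\Sigma_{ii}$ and, for $i\neq j$,

$$\frac{\partial K_{ij}}{\partial\Sigma_{ij}}=g'(\rho_{ij}),\qquad \frac{\partial K_{ij}}{\partial\Sigma_{ii}}=\frac12f(\rho_{ij})\sqrt{\Sigma_{jj}/\Sigma_{ii}} . \tag{7}$$

For $z>-\frac12$ put $\rho=z/(1+z)$ and $\beta(z)=(1+z)(1-g(\rho))$. Then

$$\tfrac12\le1-\gamma\le\beta\le1,\qquad \beta(0)=1-\kappa,\qquad \beta'=\gamma-\psi\in(0,1),\qquad \beta-z\beta'=1-f . \tag{8}$$

The first formula in (3) can be written

$$s_X^+=\mathcal I\big[s_{X,u}\,\beta(a_u/s_{X,u}-\varepsilon_X)\big],\qquad\text{where}\quad a_u/s_{X,u}\le\max(a/s_X,\nu_X). \tag{9}$$

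### A.2 Proof of Theorem 4.1

*Laplace representation.* As in [2, Thm. 3.2], insert $1/x=\frac12\int_0^\infty e^{-ux/2}du$ into (2). With $R=(I+u\tilde\Sigma\Lambda)^{-1}$ and $\tilde\Sigma_u=R\tilde\Sigma$, this gives

$$\tilde T(\tilde\Sigma)=\frac12\int_0^\infty(\det R)^{1/2}\;\tilde GK(\tilde\Sigma_u)\tilde G^\top du . \tag{10}$$

For a pattern, $\tilde\Sigma\Lambda$ has eigenvalue $a$ on $\chi$, eigenvalue $\nu_Xs_X$ on $W_X$, and one zero eigenvalue. Hence $\frac12(\det R)^{1/2}=w$, and $\tilde\Sigma_u$ is the pattern $(a_u,s_{A,u},s_{B,u})$. Its variances are $v_X$. Its correlations are $\rho_X$ within $X$ and $r$ between the groups.

The matrix $K=K(\tilde\Sigma_u)$ is invariant under permutations within groups. Therefore

$$\tilde GK\tilde G^\top=\sum_Xv_X(1-g(\rho_X))P_X+(\chi^\top\Lambda K\Lambda\chi)\,\chi\chi^\top ,$$

which gives (3). The last coefficient equals $\mathbb E(q\bar\phi_A-p\bar\phi_B)^2$, where $\bar\phi_X$ is the mean of $\phi(h)$ over $X$ and $h\sim\mathcal N(0,\tilde\Sigma_u)$. Since $\mathbb E\bar\phi_X=\sqrt{\kappa v_X}$ and $\mathbb E\bar\phi_X^2\le v_X$, Jensen's inequality also gives

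$$\kappa\,\mathcal I\big[(q\sqrt{v_A}-p\sqrt{v_B})^2\big]\le a^+\le\mathcal I[qv_A+pv_B]. \tag{11}$$

*Decomposition.* The projectors $P_A$, $P_B$ and $\Pi=\chi\chi^\top\Lambda$ annihilate one another and sum to the identity on $\mathcal H$. Expand a perturbation as $\Delta=\tilde G\Delta\tilde G^\top$.

- The term $\Pi\Delta\Pi^\top$ is a multiple of $\chi\chi^\top$.
- The term $P_X\Delta\Pi^\top$ and its transpose form a mode $U_y$.
- The term $P_A\Delta P_B$ and its transpose lie in sector 3.
- The term $P_X\Delta P_X$ is uniquely $sP_X+L_y+M$ with $M$ in sector 2. Here $s$ and $y$ are found by matching the diagonal with $(1-\varepsilon_X)s+(1-2\varepsilon_X)y_i$.

Each projector has absolute row sums at most 2. So all of these components, including the vectors $y$, have entries bounded by $C|\Delta|$, uniformly in $k$ and $n$.

*Gains.* Near a state that is positive definite on $\mathcal H$, the integrand of (10) and its derivative are $O((1+u)^{-(n-1)/2})$, so we may differentiate under the integral. The derivative of $\det R$ is a linear functional invariant under permutations within groups. It vanishes on sectors 2–4, whose permutation averages are zero.

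The derivative of $\tilde\Sigma_u$ is $R\Delta R^\top$. It multiplies $L_y$ and sector 2 by $t_X^2$, the mode $U_y$ by $t_Xt_0$, and sector 3 by $t_At_B$. Sectors 2 and 3 have zero diagonal, so (7) gives their gains.

Now take $\Delta=\sigma L_y+\tau U_y$. For $i\in X$, its entries are $d\,y_i$ on the diagonal, $(\tau-\varepsilon_X\sigma)(y_i+y_j)$ for $j\in X\setminus\{i\}$, and $-\tau y_i$ for $j\in Y$. By (7), the derivative of $K$ in this direction is

$$(d-2o)\operatorname{diag}(y)+o\,(\mathbf 1_Xy^\top+y\mathbf 1_X^\top)+o'(\mathbf 1_Yy^\top+y\mathbf 1_Y^\top).$$

The map $M\mapsto\tilde GM\tilde G^\top$ sends these three matrices to $L_y+\nu_XU_y$, $\omega_XU_y$ and $-\omega_YU_y$. This proves (4). ∎

### A.3 Dependence on the group sizes

Put $\varepsilon_A=\varepsilon$ and $\varepsilon_B=\varepsilon p/q$. We now treat $(\varepsilon,p)\in[0,\varepsilon_0]\times[0,\frac14]$ as real parameters.

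**Lemma A.1.** *For a small absolute constant $\varepsilon_0$, the following hold up to the boundary of this rectangle.*

*(i) The map (3) and the gains of sectors 2–4 are $C^3$ in $(a,s_A,s_B,\varepsilon,p)$ for $a,s_A,s_B>0$.*

*(ii) With $b=p^2s_B$, the ratios $a^+/b^+$ and $s_A^+/b^+$ are $C^3$ in $(a,s_A,b,\varepsilon,p)$ for $a\ge0$ and $s_A,b>0$.*

*Proof.* (i) Work on a compact set of patterns. The variances $v_X$ lie between constant multiples of $(1+u)^{-1}$ and $1$. By the bound in (9), the correlations stay in a compact subset of $(-1,1)$, uniformly in $u$. Moreover,

$$t_X^{(n_X-1)/2}=\exp\Big(-\tfrac12(1-\varepsilon_X)\,\omega_X\int_0^us_{X,u'}\,du'\Big),$$

which is smooth at $\varepsilon_X=0$. Every derivative of order at most three of every integrand is therefore bounded by $w$ times a polynomial in $u$ of fixed degree. Since $w\le(1+u\varepsilon_0s_A)^{-1/(4\varepsilon_0)}$, dominated convergence applies for small $\varepsilon_0$.

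(ii) Substitute $u=pu'$. The resulting common factor $p$ cancels in the ratios. Put $b_u=p^2s_{B,u}=b/(1+u'\varepsilon_Bb)$ and $V_B=p^2v_B=p^2a_u+(1-\varepsilon_B)b_u$. Then

$$\rho_B=1-b_u/V_B,\qquad r=-pa_u/\sqrt{v_AV_B},\qquad pq\sqrt{v_Av_B}=q\sqrt{v_AV_B}.$$

No negative power of $p$ remains. The argument of (i) applies, with the decay now supplied by $t_B^{(n_B-1)/2}\le(1+u'\varepsilon_0b)^{-1/(4\varepsilon_0)}$. ∎

Below, $k_0$ is enlarged finitely many times, depending only on $\gamma$.

## B Outlier states: proofs of Proposition 4.2 and Theorem 4.3

**Lemma B.1.** *At $\varepsilon=p=0$, the map (3) has a fixed point $(a_\star,s_\star,s_\star)$ with $a_\star+s_\star=1$. It attracts all of $(0,\infty)^3$, and its Jacobian has spectral radius less than one.*

*Proof.* Here $w=\frac12(1+ua)^{-1/2}e^{-us_A/2}$ and $s_X^+=s_X\,\mathcal I[\beta(a_u/s_X)]$. Since $(a_u+s_A)w=-2w'$, we have $a^++s_A^+=\mathcal I[a_u+s_A]=1$.

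*The outliers.* Let $\xi$ be standard normal with density $\varphi$, and set

$$\mu(t)=\mathbb E|t+\xi|,\qquad V(t)=1+\gamma\big(t^2-\mu(t)^2\big).$$

The function $V$ is the even part of $\operatorname{Var}\phi(t+\xi)$. For $t\sim\mathcal N(0,z)$, the mean of this variance is $K_{11}-K_{12}$ for a Gaussian pair with variances $1+z$ and covariance $z$. Hence $\beta(z)=\mathbb EV(\sqrt z\xi)$. Reversing the Laplace transform gives

$$s_A^+=\Psi(z):=\mathbb E\,\frac{V(\sqrt z\,\xi)}{1+z\xi^2},\qquad z=a/s_A,\qquad 1+z^+=1/\Psi(z).$$

We need two facts for $t>0$.

- $V'(t)>0$. Indeed $V'=2\gamma\operatorname{Cov}(|t+\xi|,\operatorname{sign}(t+\xi))$. Given $|t+\xi|=x$, the sign has mean $\tanh(tx)$, which increases with $x$.
- $V(t)/(1+t^2)$ has negative derivative. It equals $\frac{1-\gamma}{1+t^2}+\gamma\big(1-\frac{\mu^2}{1+t^2}\big)$, and $(1+t^2)\mu'-t\mu=\mathbb P(|\xi|<t)-2t\varphi(t)>0$.

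The second fact gives $\Psi'<0$, so $z\mapsto z^+$ has positive derivative. Let $H(z)=(1+z)\Psi(z)$ and $F(\xi)=V(\sqrt z\xi)/(1+z\xi^2)^2$. Then

$$H'(z)=(1+z)\,\mathbb E\,\frac{\xi V'(\sqrt z\xi)}{2\sqrt z\,(1+z\xi^2)}+\mathbb E\big[(1-\xi^2)F(\xi)\big].$$

The first term is positive. The second equals $-\mathbb E[\xi F'(\xi)]$ by Gaussian integration by parts, and is positive because $F$ decreases in $|\xi|$.

Also $H(0)=1-\kappa<1$, and $H\to\infty$ because $\Psi(z)\ge cz^{-1/2}$ for $z\ge1$. So $H(z_\star)=1$ for exactly one $z_\star>0$. As $1+z^+=(1+z)/H(z)$, this point attracts all $z>0$, with multiplier $1-(1+z_\star)H'(z_\star)\in(0,1)$. Put $s_\star=1/(1+z_\star)$ and $a_\star=1-s_\star$.

*The remaining samples.* For fixed $(a,s_A)$, the map $s_B\mapsto s_B^+$ has derivative $\mathcal I[1-f]>0$ by (8). The ratio $s_B^+/s_B$ has negative derivative. At $(a_\star,s_\star)$ this ratio equals one when $s_B=s_\star$, so the multiplier there lies in $(0,1)$.

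Fix a small interval around $s_\star$. Once $(a,s_A)$ is close enough to its limit, the ratio is uniformly above one to the left of the interval and uniformly below one to its right. By monotonicity, $s_B$ enters the interval and stays in it. Hence $s_B\to s_\star$.

The Jacobian is block triangular. Its eigenvalues are $0$, from scale invariance, and the two multipliers above. ∎

**Proof of Proposition 4.2.** In a suitable norm, the map at $\varepsilon=p=0$ is a strict contraction of a closed ball $\mathcal U$ around $(a_\star,s_\star,s_\star)$ into its interior. By Lemma A.1(i), this remains true for small $(\varepsilon,p)$. The resulting fixed point in $\mathcal U$ is a $C^3$ function of $(\varepsilon,p)$. ∎

**Proof of Theorem 4.3.** Write $\hat J_X$ for $J_X$ in the coordinates $\big(\sigma/(2s_X),\ \tau/(a+\varepsilon_Xs_X)\big)$.

*Step 1: $\varepsilon=0$.* The plane $s_A=s_B$ is invariant under (3) and contains the center of $\mathcal U$, so it contains the fixed point. Write $s$ for the common value. Then $\rho_A=\rho_B=-r=:\rho>0$.

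Put $\theta=q-p$, $\theta_A=\theta$, $\theta_B=-\theta$ and $E=\mathcal I[fs+\psi a_u]$. The fixed point equations (3) become

$$s=\mathcal I\big[(1-f)s+(\gamma-\psi)a_u\big],\qquad a=(1-\gamma)\,\mathcal I[a_u]+\theta^2E ,$$

and (4) becomes

$$\hat J_X=\begin{pmatrix}\mathcal I[1-f]&\mathcal I[(\gamma-\psi)a_u]/s\\[2pt] \theta_X\,s\,\mathcal I[f]/a&\mathcal I[(1-\gamma+\theta_X\psi)a_u]/a\end{pmatrix}.$$

The first row is positive and sums to one. For $X=A$, the fixed point equations give

$$\hat J_A\binom11=\binom11+2p(1-2p)\,\frac Ea\binom01 . \tag{12}$$

*Step 2: the spectrum at $\varepsilon=p=0$.* Now $\hat J_A$ is the positive stochastic matrix with off-diagonal entries $e_1$ and $e_2$. It has the simple eigenvalue $1$, with left eigenvector $(e_2,e_1)/(e_1+e_2)$. Its other eigenvalue lies in $(-1,1)$.

In $\hat J_B$ the second row has absolute sum less than one, because $|1-\gamma-\psi|<1-\gamma+\psi$. Since $e_1>0$, both rows of $\hat J_B^2$ have absolute sum less than one. So $\hat J_B$ has spectral radius less than one.

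The scalar gains satisfy $0\le\mathcal I[g'(-\rho)]\le\mathcal I[g'(\rho)]<\mathcal I[1-f]<1$. The block $J_0$ is covered by Lemma B.1. By continuity, for small $(\varepsilon,p)$ every eigenvalue except the one near $1$ has modulus at most $1-c$.

*Step 3: $p=0$.* Here $\omega_A=1$, $\omega_B=0$ and $\nu_A=\varepsilon$. We drop the index $A$. Apply $D$ to $(2s_u,\ a_u+\varepsilon s_u)$. This gives $d=2v$ and $o=vg(\rho)$, so the image is

$$\big(2v(1-g),\ \ vg+2\varepsilon v(1-g)\big).$$

By (3), its integral under $\mathcal I$ is $(2s,\ a+\varepsilon s)$ at the fixed point. Direct algebra also gives

$$\operatorname{diag}(t_A^2,\,t_At_0)\binom{2s}{a+\varepsilon s}=\binom{2s_u}{a_u+\varepsilon s_u}-2\varepsilon\,u\,s_u\binom{s_u}{a_u}.$$

At $\varepsilon=0$ we have

$$D\binom s{a_u}=\binom{(1-f)s+2(\gamma-\psi)a_u}{fs/2+(1-\gamma+\psi)a_u}.$$

Combining these identities yields

$$\hat J_A\binom11=\binom11-\varepsilon\binom{\Gamma_1}{\Gamma_2}+O(\varepsilon^2). \tag{13}$$

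*Step 4: conclusion.* By Lemma A.1, the simple eigenvalue $\lambda$ is $C^2$ in $(\varepsilon,p)$. Its partial derivatives at the origin are obtained by pairing the derivatives of (12) and (13) with the left eigenvector. They are $c_{\rm rc}$ and $-c_{\rm rs}$, which proves (5).

Note that $p/\varepsilon=k^2/n$. If $k\le(1-\eta)\zeta\sqrt n$, then $p=O(\varepsilon)$ and $\lambda\le1-c/k$ once $k_1$ is large. If $k\ge(1+\eta)\zeta\sqrt n$, then $\varepsilon=O(p)$ and $\lambda\ge1+cp$ once $k_1$ is large.

The matrix $\Sigma^A$ is positive definite on $\mathbf 1^\perp$. Near it, $T$ is the integral of a bounded function against a Gaussian density, and is therefore smooth. So the spectrum decides stability.

Finally, $A$ can be read off the diagonal of $\Sigma^A$. Taking $k=\lfloor(1-\eta)\zeta\sqrt n\rfloor$ gives $\binom nk\ge(n/k)^k$ distinct attractors. Since $\eta$ is arbitrary, the stated count follows. ∎

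## C Selection: proof of Theorem 5.1

We first state the full version, in the coordinates of Lemma A.1(ii).

**Theorem C.1.** *Let $\delta>0$, and let $\mathcal Q\subset[0,\infty)\times(0,\infty)$ be compact. There is $p_1>0$ such that, for $k\ge k_0$ and $p\le p_1$, every pattern with $b=1$, $(a,s_A)\in\mathcal Q$ and $v:=a+(1-\varepsilon)s_A\ge1+\delta$ converges to $\Sigma^A$.*

Up to scale, the batch of Theorem 5.1 is the pattern with $b=1$, $s_A=(1+\delta)/q^2$ and $a=(1+\delta)\varepsilon_A+\varepsilon_B$. It satisfies $v\ge1+\delta$. The basin of an attracting fixed point is open, so Theorem 5.1 follows.

*Proof.* By scale invariance, we may renormalize the pattern after each layer.

*Step 1: initial growth.* Normalize $b=1$ and first set $p=0$. Then $a_u=a$, $s_{A,u}=s_A$, $V_B=1$ and $\rho_B=r=0$. From (3), (9) and (11),

$$v^+=\frac{v-2\kappa\sqrt v+\kappa}{1-\kappa},\qquad s_A^+=\frac{s_A\,\beta(a/s_A-\varepsilon)}{1-\kappa},\qquad a^+\ge\frac{\kappa(\sqrt v-1)^2}{1-\kappa}. \tag{14}$$

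The first identity is (6). So $v$ increases to infinity, at a speed bounded below in terms of $\delta$. Meanwhile $s_A^+\ge s_A/2$.

Take $\varepsilon\le\kappa/4$. Once $v\ge16$, we have $a^+/s_A^+\ge(1-\varepsilon)\kappa(1-v^{-1/2})^2\ge\kappa/2$. From then on, $s_A$ grows by a factor of at least $\beta(\kappa/4)/\beta(0)>1$ per layer.

After a number of layers depending only on $\delta$ and $\mathcal Q$, we therefore have $a/s_A\ge\kappa/2$ and $s_A\ge10$. Until then the orbit stays in a compact set that does not depend on $\varepsilon$. By Lemma A.1(ii), for $p\le p_1$ the true orbit reaches a bounded state with $a/s_A\ge\kappa/4$ and $s_A\ge9$.

*Step 2: separation of scales.* Normalize $s_A=1$ from now on, and put $m=1+ps_B$. Define constants by

$$C_1=1600,\qquad 6c_0=\beta\Big(\frac{\kappa}{4+6\kappa}\Big)-\beta(0),\qquad C_2=2C_1/c_0 .$$

Consider the region

$$\mathcal R=\Big\{\kappa/4\le a\le C_1m,\quad C_2\le s_B\le\frac1{9p^2}\Big\}.$$

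The state reached in Step 1 has $s_B\asymp p^{-2}$ and bounded $a$, so it lies in $\mathcal R$ if $p_1$ is small.

Write $\langle F\rangle=\mathcal I[F]/\mathcal I[1]$, and divide $a^+,s_A^+,s_B^+$ by $\mathcal I[1]$. The weight $w$ is $t_X^{(n_X-1)/2}$ times a decreasing function of $u$, so

$$\langle u\,\nu_Xs_X\rangle\le\frac2{n_X-5}.$$

In particular $\langle u\rangle\le3$ for small $(\varepsilon,p)$. By (8) and (9),

$$\frac{s_X^+}{s_X}=\big\langle\beta(a_u/s_{X,u})\big\rangle+O(\varepsilon)\quad\text{and}\quad\frac{s_X^+}{s_X}\in[\tfrac13,1].$$

We prove three estimates on $\mathcal R$, for small $(\varepsilon,p)$.

(a) *The ratio $s_B/s_A$ decays.* The event $u\le6$ has weight at least $\frac12$. On it, $a_u/s_{A,u}\ge a_u\ge\kappa/(4+6\kappa)$. Hence $s_A^+\ge\beta(0)+3c_0-O(\varepsilon)$.

For the other group, (9) gives $a_u/s_{B,u}\le\max\{C_1(1/C_2+p),\ \nu_B\}\le c_0$. Hence $s_B^+/s_B\le\beta(0)+c_0+O(\varepsilon)$. So $s_B/s_A$ is multiplied by a factor in $[\frac13,1-c_0]$.

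(b) *The lower bound on $a$ persists.* We have $\langle\sqrt{v_A}\rangle\ge1-O(\varepsilon)$ and $p^2v_B\le p^2(a+s_B)\le\frac19+O(p)$. By (11),

$$a^+\ge\kappa\big(\tfrac23-O(\varepsilon+p)\big)^2\ge\kappa/4 .$$

Dividing by $s_A^+\le1$ preserves this bound.

(c) *The upper bound on $a$ persists.* We have $\mathcal I[a_u]\le\frac12\int_0^\infty a(1+ua)^{-3/2}du=1$. Also $w\ge\frac12(1+ua)^{-1/2}e^{-um/2}$. Integrating over $[0,1/m]$ gives $\mathcal I[1]\ge\frac14\big(m(m+a)\big)^{-1/2}$. By (11),

$$a^+\le\langle a_u\rangle+m\le\big(4\sqrt{1+C_1}+1\big)m .$$

Renormalizing costs a factor of at most 3, and $m$ falls by a factor of at most 3. Since $9(4\sqrt{1601}+1)<1600$, the bound $a\le C_1m$ is preserved.

The orbit thus stays in $\mathcal R$ until $s_B$ drops below $C_2$, which happens in finite time. At that layer it lies in the compact set

$$\mathcal C=\{s_A=1,\ \ \kappa/4\le a\le2C_1,\ \ C_2/3\le s_B\le C_2\},$$

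which depends only on $\gamma$.

*Step 3: saturation.* By Lemma B.1 and compactness, a fixed iterate of the map at $\varepsilon=p=0$ sends $\mathcal C$ into the interior of $\mathcal U$. By Lemma A.1(i), the same holds for small $(\varepsilon,p)$. On $\mathcal U$ the map contracts to $\Sigma^A$. ∎

## D Finite width: proof of Theorem 6.1

### D.1 Persistence

In this subsection we use the coordinates of (2), and write $\Sigma$ for the fixed point.

**Lemma D.1.** *If $\Delta$ is supported on $\mathcal H$, $\Sigma+\Delta\succeq0$ and $|\Delta|\le s_A/(2k)$, then*

$$\big|\tilde T(\Sigma+\Delta)-\Sigma-\mathrm D\tilde T[\Delta]\big|\le C|\Delta|^2 .$$

*Proof.* Let $h\sim\mathcal N(0,\Sigma+\Delta)$. The covariance of $P_Ah$ is at least $\frac12s_AP_A$. Hence

$$h^\top\Lambda h\ \text{ stochastically dominates }\ c/k\ \text{ times a chi-squared variable with }k-1\text{ degrees of freedom}. \tag{15}$$

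The determinant factor in (10) equals $\mathbb Ee^{-uh^\top\Lambda h/2}$. It is therefore at most $\bar w(u)=(1+cu/k)^{-(k-1)/2}$, both at $\Sigma$ and at $\Sigma+\Delta$.

Put $\bar u=1+u$. Since $\operatorname{tr}\Lambda=1$, we have $|M\Lambda M'|\le|M||M'|$ and $|\operatorname{tr}M\Lambda|\le|M|$. Also $|\tilde GM\tilde G^\top|\le9|M|$, and $R=I-u\Sigma_u\Lambda$ gives $|RM|\le C\bar u|M|$.

Suppose first that $\bar u^3|\Delta|\le c$. Then

$$(\Sigma+\Delta)_u-\Sigma_u=\sum_{j\ge0}(-uR\Delta\Lambda)^jR\Delta R^\top=R\Delta R^\top+O(\bar u^4|\Delta|^2),$$

$$\det(I+uR\Delta\Lambda)^{-1/2}=1-\tfrac u2\operatorname{tr}(R\Delta\Lambda)+O(\bar u^4|\Delta|^2).$$

Both linear terms are $O(\bar u^2|\Delta|)$. The matrix $\Sigma_u$ has variances in $[c/\bar u,C]$ and correlations bounded away from $\pm1$. The same then holds along the segment from $\Sigma_u$ to $(\Sigma+\Delta)_u$. Each $K_{ij}$ depends on three entries, and its first and second derivatives on this segment are $O(\bar u^2)$. So the Taylor remainder of the integrand in (10) is $O(\bar u^6\bar w|\Delta|^2)$.

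Suppose next that $\bar u^3|\Delta|>c$. Since $0\preceq(\Sigma+\Delta)_u\preceq\Sigma+\Delta$, the integrand is $O(\bar w)$ at both points. Its linear term is $O(\bar u^4\bar w|\Delta|)$. So the remainder is $O(\bar u^7\bar w|\Delta|^2)$.

Finally, $\int_0^\infty\bar u^7\bar w\,du\le C$ for $k\ge k_0$. ∎

**Proof of (i).** By App. B, each of $J_0$, $J_B$ and the scalar gains contracts by a factor $1-c$ in a fixed norm. The matrix $J_A$ has a uniformly well-conditioned eigenbasis, in which it contracts by $1-c/k$.

Decompose $\Delta$ as in App. A.2. Let $\|\Delta\|_*$ be the maximum of these adapted norms over all sectors and all entries. For a component $L_y+U_{y'}$, this means the maximum over $i$ of the norm of $(y_i,y_i')$. By App. A.2,

$$c|\Delta|\le\|\Delta\|_*\le C|\Delta|,\qquad \|\mathrm D\tilde T[\Delta]\|_*\le(1-c/k)\|\Delta\|_* .$$

Let $\mathcal T_A$ be the set of states $\Sigma+\Delta$ with $\|\Delta\|_*\le c_1/k$. For small $c_1$, Lemma D.1 shows that $\tilde T$ shrinks the distance to $\Sigma$ on $\mathcal T_A$ by a factor $1-c/(2k)$. So $\mathcal T_A$ lies in the basin. To leave it in one layer, some entry of the empirical average (1) must differ from its mean by at least $c/k^2$.

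That entry is an average of $N$ independent copies of $\tilde y_i\tilde y_j$, where $\tilde y=\tilde G\phi(h)/\sqrt{h^\top\Lambda h}$. We have $|\tilde y_i\tilde y_j|\le C/\nu_B\le Cn^2/k$. By (15) and the Cauchy–Schwarz inequality, $\mathbb E\tilde y_i^4\le C$. Bernstein's inequality and a union bound show that the exit probability in one layer is at most

$$2n^2\exp\Big(-\frac{cN}{k^4+kn^2}\Big).$$

Since $k^3\le Cn^2$, summing over layers proves (i). ∎

### D.2 Metastability of the symmetric state

Following the approach of Freidlin and Wentzell [10], we compare the cost of entering $\mathcal T_A$ with the cost of leaving it. Fix $\eta=\frac12$ and a set $A$ of size $k=k_1$, so that $p\asymp1/n$.

*Step 1: a path with small pushes.* Use the coordinates of Lemma A.1(ii) with $b=1$. The matrix $G$ is the fixed pattern $(a,s_A)=(\varepsilon/q,\ 1/q^2)$. Measure deviations from it by

$$x_1=\Delta a+(1-\varepsilon)\Delta s_A,\qquad x_2=\Delta a-\varepsilon\Delta s_A .$$

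The map on $x$ is $C^2$ in $(x,p)$, and it fixes $x=0$ both at the given $p$ and at $p=0$. It therefore differs from the map (14) by $O(p|x|)$. Expanding (14) gives

$$x_1^+=x_1+\frac{\kappa}{1-\kappa}\big(\sqrt{1+x_1}-1\big)^2+O(p|x|),\qquad x_2^+=\frac{1-\gamma}{1-\kappa}\,x_2+O(|x|^2+p|x|).$$

Since $\gamma>\kappa$, there is a constant $\delta_0>0$ with the following property. For large $n$, the inequalities $|x_2|\le x_1\le\delta_0$ imply

$$|x_2^+|\le x_1^+,\qquad x_1+c\,x_1^2-Cp\,x_1\le x_1^+\le2x_1 .$$

Start at $x=0$ and put $C_3=2C/c$. As long as $x_1\le C_3p$, apply the map and then add $(CC_3+1)p^2$ to $x_1$. Each such step raises $x_1$ by at least $p^2$, so there are $O(n)$ of them. Each push changes the normalized matrix by $O(n^{-2})$ in Frobenius norm, in the original coordinates. During the pushes this matrix stays within $O(1/n)$ of $G$.

Afterwards $x_1^+\ge x_1+cx_1^2/2$ without any push, until $x_1\in[\delta_0,2\delta_0]$. For $n\ge n_0$, Theorem C.1 then brings the path into the interior of $\mathcal T_A$. Let $\ell_0=\ell_0(n)$ be its total length, and let $\Xi_0=G,\Xi_1,\dots$ be its normalized matrices.

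*Step 2: the probability of the path.* For matrices supported on $\mathbf 1^\perp$ with $\Sigma\succeq G/2$ and $\|\Sigma'-\Sigma\|_F\le\frac14$, the formula for Gaussian relative entropy gives

$$\mathrm{KL}\big(\mathcal N(0,\Sigma')\,\|\,\mathcal N(0,\Sigma)\big)\le2\|\Sigma'-\Sigma\|_F^2 .$$

Let $\Sigma_0\in\mathcal B$. We define a modified law $\mathbb Q$ of the chain. At layer $j=0$ and at each pushed layer $j$, draw the neurons from $\mathcal N(0,t\Xi_j)$, with $t$ minimizing the relative entropy with respect to $\mathcal N(0,\Sigma_j)$. Do so only if that entropy is within a budget, and otherwise use the original rule. The budget is $2n^{-3}$ at layer $0$, where it is always met. At a pushed layer it is $Cn^{-4}$, taken to be twice the bound on the cost of one push.

By the chain rule, $\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le CN/n^3$. Under $\mathbb Q$, the law of $\Sigma_1,\Sigma_2,\dots$ does not depend on $\Sigma_0$. By the law of large numbers and continuity, with probability tending to one as $N\to\infty$, every budget is met and the chain follows the path. So the event $\mathcal E=\{\Sigma_{\ell_0}\in\mathcal T_A\}$ has $\mathbb Q(\mathcal E)\ge\frac12$ for $N\ge N_0(n)$.

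The data processing inequality gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(\mathcal E)\log(1/\mathbb P(\mathcal E))-\log2$. Hence

$$\mathbb P(\mathcal E)\ge p_{\rm in}:=\tfrac14e^{-CN/n^3}.$$

*Step 3: balance of flows.* By (i), the probability of leaving $\mathcal T_A$ within $\ell_0$ layers is at most $p_{\rm out}=2n^2\ell_0e^{-cN/n^2}$. The sets $\mathcal B$ and $\mathcal T_A$ are disjoint, as their diagonals show. So for any input and any $\ell$, the Markov property gives

$$\mathbb P(\Sigma_{\ell+\ell_0}\in\mathcal T_A)\ge\mathbb P(\Sigma_\ell\in\mathcal T_A)-p_{\rm out}+p_{\rm in}\,\mathbb P(\Sigma_\ell\in\mathcal B).$$

Summing over $\ell<L$ yields $p_{\rm in}\sum_{\ell<L}\mathbb P(\Sigma_\ell\in\mathcal B)\le\ell_0+Lp_{\rm out}$. The limit superior in (ii) is therefore at most

$$\frac{p_{\rm out}}{p_{\rm in}}=8n^2\ell_0\exp\Big(-\frac{cN}{n^2}+\frac{CN}{n^3}\Big).$$

This is at most $e^{-cN/(2n^2)}$ for $n\ge n_0$ and $N\ge N_0(n)$, which proves (ii). ∎
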